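# Learning Solution Operators from Rough Inputs: Barron Regularity on Hölder Balls and Sharp Non-Asymptotic Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators attain Monte Carlo rates when their target belongs to a Barron space. It has been unclear whether standard solution operators have this property on rough inputs, where the available convergence exponents are proportional to the ratio $s/d$ of input smoothness to spatial dimension. We show that every point value and every average of the Darcy solution, or of its gradient, is a Barron functional of all orders on the entire $C^s$ ball of elliptic coefficients. This holds for every $s\in(0,1)$, in every dimension and at every contrast, and it fails at $s=0$ when $d\ge2$. The proof applies to any nondegenerate fixed-point equation built from bounded operators on Hölder spaces and pointwise products, including the Navier–Stokes equations. As a consequence, for every input distribution, shallow ReLU networks with $N$ sparse neurons reach root-mean-square error $N^{-1/2-s/d+\varepsilon}$. A convex estimator that is not told the equation reaches squared risk $n^{-(d+2s)/(2d+2s)+\varepsilon}$ from $n$ noisy examples. For Darcy flow, the first exponent is optimal among all models that read point values of the input, and the second is the minimax exponent.

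## 1 Introduction

Many tasks in scientific computing require solving one partial differential equation (PDE) for a large number of coefficients or initial conditions. Operator learning replaces these repeated solves by a model of the map from input function to solution, fitted to examples (Li et al., 2021; Lu et al., 2021). Its standard test cases are Darcy flow, where the input is a permeability field, and the Navier–Stokes equations, where the input is an initial state.

Since the inputs are infinite-dimensional, generic regularity of the map is of little help. Classes of Lipschitz or finitely differentiable operators require exponentially many parameters or samples (Lanthaler and Stuart, 2023; Kovachki, Lanthaler and Mhaskar, 2024). Holomorphy restores algebraic rates (Cohen et al., 2011), but the exponents are tied to the smoothness of the inputs. For Darcy coefficients of Hölder regularity $s$ in dimension $d$, sparse polynomial approximation gives error essentially $N^{-s/d}$ with $N$ terms (Bachmayr et al., 2017). This guarantee degenerates for rough media.

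### 1.1 A Barron-Space Perspective on Operator Learning

A mixture of ridge functions with finite total weight can be approximated at rate $N^{-1/2}$ by sampling $N$ of them, whatever the input dimension and distribution (Barron, 1993). This principle has been extended to operators (Korolev, 2022; Lanthaler and Nelsen, 2023; Yang and Shi, 2026), and it is one of the few known routes to efficient operator learning (Kovachki, Lanthaler and Stuart, 2024). These results take membership of the target in a Barron-type space as a hypothesis. We address the question that this leaves open:

> Are the benchmark solution operators Barron on natural sets of rough inputs, and how much input smoothness does this require?

For a zeroth-order coefficient $V$, the Feynman–Kac formula suggests a positive answer. The solution $\mathbb E[g(B_T)\exp(-\int_0^T V(B_t)\,dt)]$ of the heat equation with potential $V$ is a mixture of ridge functions of $V$, indexed by Brownian paths. This argument is unavailable for the leading coefficient, which changes the law of the paths themselves.

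### 1.2 Schauder Estimates as Summability Estimates

Expand the solution as $\sum_k c_k(x)e^{\mathrm i\xi_k(a)}$, where the $\xi_k$ are linear functionals of the input $a$. The usual approach bounds $\sum_k\|c_k\|$ in an energy norm. We will see that this sum must diverge on Hölder balls with $s<d/2$. We bound $\sup_x\sum_k|c_k(x)|$ instead, together with its analogue for Hölder difference quotients.

This quantity has two useful properties. It is a supremum of Hölder norms of signed sums of the $c_k$, so every Schauder estimate carries over to it. It is also submultiplicative, up to a constant, under pointwise products. The PDE can therefore be solved directly in the space of such expansions. The fine scales of the input form a small element of this space and are handled by a contraction. The coarse scales involve finitely many variables and are handled by an ordinary Fourier series.

### 1.3 Contributions

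1. **Barron regularity at any positive smoothness.** Theorem 5.2 gives absolutely convergent ridge expansions for a general class of equations. It covers Darcy flow without any smallness condition, and Navier–Stokes flow. The dictionary of ridge functions does not depend on the equation.

2. **A sharp threshold.** Theorem 5.5 shows that for $d\ge2$ the Darcy operator is not Barron on balls of continuous coefficients, however small the contrast.

3. **Optimal approximation exponent.** Shallow networks attain every exponent below $\frac12+\frac sd$, for every input distribution (Theorem 6.1). No model based on point values attains a larger exponent than $\frac12+\frac sd$ (Theorem 6.2).

4. **Minimax learning exponent.** A weighted least-squares estimator attains every exponent below $\frac{d+2s}{2d+2s}$, and no estimator exceeds this value (Theorems 6.3 and 6.4).

Both exponents exceed $1/2$ for all $s$ and $d$. The constants do depend on $s$ and $d$, and we make no claim that this dependence is polynomial.

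## 2 Background and Problem Setup

### 2.1 Input Sets and Function Spaces

For a compact metric space $(Z,\varrho)$, let $\mathrm{Lip}(Z)$ carry the norm
$$\|v\|=\max\Big\{\sup_z|v(z)|,\ \sup_{z\ne z'}\frac{|v(z)-v(z')|}{\varrho(z,z')}\Big\}.$$
For vector-valued functions we take the maximum over components.

Let $D$ be the closure of a bounded domain in $\mathbb R^d$, or the torus $\mathbb T^d$. For $\gamma\in(0,1)$, the Hölder space $C^\gamma(D)$ is $\mathrm{Lip}(D)$ for the metric $|x-x'|^\gamma$. We write $\|\cdot\|_\gamma$ for its norm.

Throughout, $s\in(0,1)$ and $R>1$. The input set $K\subset\{a\in C^s(D;\mathbb R^p):\|a\|_s\le R\}$ is closed under uniform convergence, and hence compact in $C^\gamma$ for every $\gamma<s$. An input distribution $\mu$ is any probability measure on $K$ that is Borel for the uniform topology.

We fix $r\in(0,s/d)$, which should be thought of as close to $s/d$, and set
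$$\alpha=\frac{s-rd}{3},\qquad t=rd+\alpha,\qquad\text{so that}\quad s-\alpha-t=\alpha. \tag{2.1}$$
Constants $c,C>0$ may change from line to line. They never depend on $\mu$, the network size or the sample size.

### 2.2 The Darcy Problem and Its Observables

Let $\Omega\subset\mathbb R^d$ be a bounded $C^2$ domain and $D=\overline\Omega$. For a symmetric, uniformly positive definite matrix field $a$ and a vector field $F$, let $u=u_{a,F}\in H^1_0(\Omega)$ solve
$$\int_\Omega a\nabla u\cdot\nabla\chi=\int_\Omega F\cdot\nabla\chi\qquad\text{for all }\chi\in H^1_0(\Omega). \tag{2.2}$$
This is the equation $-\operatorname{div}(a\nabla u)=f$ with $f=-\operatorname{div}F$. Every bounded source $f$ has this form with $F\in C^s$.

We use the Schauder estimate (Gilbarg and Trudinger, 2001, Theorems 8.16, 8.33 and 8.34). If $a,F\in C^\gamma(D)$, then $\nabla u\in C^\gamma(D)$ and
$$\|\nabla u_{a,F}\|_\gamma\le C\|F\|_\gamma, \tag{2.3}$$
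where $C$ depends only on $\Omega$, $\gamma$, an upper bound on $\|a\|_\gamma$ and a lower bound on the ellipticity.

For $\Lambda>1$, the Darcy input set is
$$K_{\rm Dar}=\{a=a^\top:\ \|a\|_s\le R,\ \ a(x)\succeq\Lambda^{-1}I\text{ for all }x\}.$$
The class of Darcy observables is
$$\mathcal J=\Big\{a\mapsto\int_D\nabla u_{a,F}\cdot d\nu\ :\ \|F\|_s\le1,\ \ \sum_{l=1}^d|\nu_l|(D)\le1\Big\},$$
where $\nu$ is an $\mathbb R^d$-valued measure. It contains all point values of the components of $\nabla u$. Up to a factor $\sqrt d\operatorname{diam}\Omega$, it also contains all point values and averages of $u$, obtained by integrating $\nabla u$ along segments to the boundary.

### 2.3 Shallow Networks and Barron Functionals

A shallow ReLU network with $N$ neurons is a map
$$a\mapsto\sum_{k=1}^N\beta_k\,(\xi_k(a)-\tau_k)_+,$$
with real $\beta_k,\tau_k$ and linear functionals $\xi_k$. A neuron *reads $q$ points* if its functional is a linear combination of values of $a$ at $q$ points.

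**Definition 2.1.** Let $K$ be a subset of a Banach space $X$. A functional $J:K\to\mathbb R$ is *Barron of order $b\ge0$* if
$$J(a)=\int e^{\mathrm i\xi_\omega(a)}\,\pi(d\omega)\quad\text{for all }a\in K,\qquad\int(1+\|\xi_\omega\|_{X^*})^b\,|\pi|(d\omega)<\infty,$$
for a complex measure $\pi$ and a measurable family of functionals $\xi_\omega\in X^*$.

### 2.4 Related Work

**Holomorphic operators.** Sparse polynomial expansions of elliptic solution maps go back to Cohen et al. (2011). Bachmayr et al. (2017) exploit locally supported expansions of the coefficient to prove weighted $\ell^2$ summability, which gives the rate $N^{-s/d}$ under product measures. Network and statistical guarantees based on holomorphy are due to Herrmann et al. (2024), Adcock et al. (2024) and Reinhardt et al. (2024), among others. Their exponents are governed by the decay or smoothness of the inputs. We prove weighted $\ell^1$ summability for each observable, and we need no structure on $\mu$.

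**Barron regularity of solution operators.** The closest work is that of Cao et al. (2026), who prove spectral Barron regularity of every order for a class of elliptic solution operators. They use Hilbert-valued Fourier representations, under assumptions on a parametric family of coefficients. Theorem 6.2(c) implies that no such representation with values in $H^1_0$ exists on a full Hölder ball with $s<d/2$. Our pointwise notion of regularity holds in this range, and it extends to nonlinear equations.

**Randomized numerical methods.** The exponent $\frac12+\frac sd$ is that of randomized integration of Hölder functions (Bakhvalov, 1959), and our lower bounds adapt the bump construction from that setting. Heinrich and Mathé (1993) obtain a similar gain of $1/2$ for Fredholm equations. Bally and Kohatsu-Higa (2015) turn the parametrix series for diffusions with Hölder coefficients into a probabilistic representation. These works concern algorithms for a known problem, rather than shallow networks or learning from examples.

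**Tools.** Solving an equation inside an algebra of absolutely convergent series is the idea behind Wiener's lemma (Wiener, 1932) and the implicit function theorem of Arens and Calderón (1955). It is classical that Hölder-scale estimates extend to functions with values in any Banach space (see Amann, 1997). We also use stratified sampling of neurons (Makovoz, 1996), offset Rademacher complexity (Liang et al., 2015) and Assouad's method (see Tsybakov, 2009).

## 3 A Multiscale Dictionary of Ridge Features

The dictionary depends only on $(D,p,s,R,r)$. The two lemmas of this section are proved in Appendix A.

### 3.1 Coordinates of a Hölder Input

**Lemma 3.1.** There are finite index sets $I_j$, $j\ge0$, with $|I_j|\le C2^{jd}$, linear functionals $y_\lambda$ and Lipschitz functions $\psi_\lambda:D\to\mathbb R^p$, indexed by $\lambda\in I=\bigsqcup_jI_j$, with the following properties.

1. Each $y_\lambda$ reads one component of $a$ at no more than two points, and $|y_\lambda(a)|\le\|a\|_s/R$.
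2. For all complex $|\theta_\lambda|\le1$, we have $\big\|\sum_{\lambda\in I_j}\theta_\lambda\psi_\lambda\big\|_\alpha\le C2^{-j(s-\alpha)}$.
3. Every $a\in C^s$ satisfies $a=\sum_j\sum_{\lambda\in I_j}y_\lambda(a)\psi_\lambda$ in $C^\alpha$.

We write $j(\lambda)$ for the level of $\lambda$, and $y(a)=(y_\lambda(a))_{\lambda\in I}$.

### 3.2 Frequencies and Weights

Let $\mathbb M$ be the group of finitely supported integer sequences $m=(m_\lambda)_{\lambda\in I}$. For $b\ge0$ define
$$w_b(m)=\prod_{\lambda:\,m_\lambda\ne0}2^{t\,j(\lambda)}(1+|m_\lambda|)^{b+1}. \tag{3.1}$$
Then $w_b\ge1$, $w_b(0)=1$ and $w_b(m+m')\le w_b(m)w_b(m')$.

**Lemma 3.2.** The group $\mathbb M$ can be enumerated as $m^{(1)},m^{(2)},\dots$ with $w_0(m^{(k)})$ nondecreasing. Set
$$\xi_k(a)=m^{(k)}\cdot y(a),\qquad L_k=1+\sum_\lambda|m^{(k)}_\lambda|.$$
Then $|\xi_k|\le L_k$ on $K$, $\|\xi_k\|_{(C^s)^*}\le L_k$, and $\xi_k$ reads at most $2\log_2k$ points. Moreover, $w_b(m^{(k)})\ge c\,k^rL_k^b$.

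We work with the classes
$$\mathcal F_b(B)=\Big\{\operatorname{Re}\sum_{k\ge1}c_ke^{\mathrm i\xi_k}\ :\ c_k\in\mathbb C,\ \ \sum_{k\ge1}k^rL_k^b|c_k|\le B\Big\}.$$
Their members are Barron of order $b$ on $K\subset C^s$. The additional weight $k^r$ is what yields rates faster than Monte Carlo.

## 4 The Weighted Least-Squares Estimator

We observe $(a_i,Y_i)_{i=1}^n$, where the $a_i$ are independent with law $\mu$ and
$$Y_i=J(a_i)+\zeta_i. \tag{4.1}$$
Given the inputs, the $\zeta_i$ are independent and $\sigma$-sub-Gaussian, meaning that $\mathbb Ee^{x\zeta_i}\le e^{x^2\sigma^2/2}$ for all real $x$.

> **Algorithm 1: Weighted least squares over the dictionary**
>
> **Input:** data $(a_i,Y_i)_{i=1}^n$ with $n\ge3$, and parameters $(s,R,r)$.
>
> 1. Compute $\xi_k(a_i)$ for $i\le n$ and $k\le k_n=\lceil n^{1/r}\rceil$.
> 2. Minimize $\sum_i\big(Y_i-\operatorname{Re}\sum_{k\le k_n}c_ke^{\mathrm i\xi_k(a_i)}\big)^2$ subject to $\sum_{k\le k_n}k^r|c_k|\le\log n$. Let $\hat c$ be the minimizer of least Euclidean norm.
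> 3. **Return** $\hat J=\operatorname{Re}\sum_{k\le k_n}\hat c_ke^{\mathrm i\xi_k}$.

Step 2 is a convex program whose size is polynomial in $n$ for fixed $r$. The algorithm uses no information about the equation, its source term, the observable or $\mu$.

## 5 Barron Regularity of Solution Operators

### 5.1 Setup and well-posedness assumption

Let $Z$ be a compact metric space and $\mathcal Y=\mathrm{Lip}(Z)^q$. We consider equations for an unknown $v\in\mathcal Y$ of the form
$$v=\Phi(a,v):=S\big[P(Ea,v)\big]. \tag{5.1}$$
Here $E:C^\alpha(D;\mathbb R^p)\to\mathrm{Lip}(Z)^{q'}$ and $S:\mathrm{Lip}(Z)^{q''}\to\mathcal Y$ are bounded linear operators. The map $P:\mathbb R^{q'}\times\mathbb R^q\to\mathbb R^{q''}$ is a polynomial, applied pointwise on $Z$.

**Assumption 5.1 (Nondegenerate solvability).** There are an open set $\mathcal O\subset C^\alpha(D;\mathbb R^p)$ containing $K$ and a continuous map $\mathcal G:\mathcal O\to\mathcal Y$ such that, for all $a\in\mathcal O$, the function $\mathcal G(a)$ solves (5.1) and $\mathrm{Id}-D_v\Phi(a,\mathcal G(a))$ is invertible on $\mathcal Y$.

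### 5.2 Absolutely convergent ridge expansions

**Theorem 5.2.** Under Assumption 5.1, for every $b\ge0$ there is $B<\infty$ such that
$$\ell\circ\mathcal G\in\mathcal F_b(B)\quad\text{on }K,\qquad\text{for every }\ell\in\mathcal Y^*\text{ with }\|\ell\|\le1.$$

**Corollary 5.3 (Darcy flow).** For all $d\ge1$, $s\in(0,1)$, $R,\Lambda>1$, $r\in(0,s/d)$ and $b\ge0$, there is $B<\infty$ such that $\mathcal J\subset\mathcal F_b(B)$ on $K_{\rm Dar}$.

**Corollary 5.4 (Navier–Stokes flow).** Let $D=\mathbb T^d$ with $d\ge2$, and let $K$ consist of divergence-free fields. Suppose that each $a\in K$ is the initial value of a continuous mild solution $v_a$ of the Navier–Stokes equations on $[0,T]\times\mathbb T^d$. This always holds when $d=2$. Then for every $b\ge0$ there is $B<\infty$ such that $a\mapsto\int v_a\cdot d\nu$ belongs to $\mathcal F_b(B)$, for every vector measure $\nu$ on $[0,T]\times\mathbb T^d$ whose components have total variations summing to at most one.

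The proofs are in Appendix B.

### 5.3 Failure without Hölder regularity

**Theorem 5.5.** Let $d\ge2$ and $\gamma\in(0,1)$. There is $J\in\mathcal J$, with smooth $F$ and $\nu$, that is not Barron of order $0$ on the set of scalar coefficients $\{a\in C(D):\|a-1\|_\infty\le\gamma\}$ in $X=C(D)$.

The obstruction is homogenization. Fine laminates with different orientations produce different solutions, but no ridge function distinguishes them on average. The proof is in Appendix D.

## 6 Error Analysis

### 6.1 Approximation by shallow networks

**Theorem 6.1.** Let $J\in\mathcal F_3(B)$. For every input distribution $\mu$ and every $N\ge2$, there is a shallow ReLU network $J_N$ with at most $N$ neurons, each reading at most $C\log N$ points, such that
$$\|J-J_N\|_{L^2(\mu)}\le CB\,N^{-1/2-r}.$$
The constant $C$ depends only on $r$.

By Corollaries 5.3 and 5.4, this applies to Darcy and Navier–Stokes observables for every $r<s/d$. The network reads $O(N\log N)$ points in total. The next result shows that the exponent is optimal. It also shows that the gain of $1/2$ is lost if one asks for uniform accuracy or for a fixed output basis.

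**Theorem 6.2.** There are $c>0$ and a smooth $F$ with $\|F\|_s\le1$ such that, for every $N\ge1$, one can find a distribution $\mu$ on $K_{\rm Dar}$ and observables $J,J'\in\mathcal J$ with the following properties.

- **(a)** Every function $f$ of the values of $a$ at $N$ fixed points satisfies $\|J-f\|_{L^2(\mu)}\ge cN^{-1/2-s/d}$.
- **(b)** Every such $f$ satisfies $\sup_{K_{\rm Dar}}|J'-f|\ge cN^{-s/d}$.
- **(c)** Every $N$-dimensional subspace $W\subset L^2(\Omega;\mathbb R^d)$ satisfies $\big(\int\operatorname{dist}(\nabla u_{a,F},W)^2\,\mu(da)\big)^{1/2}\ge cN^{-s/d}$.

A ridge representation with $H^1_0$-valued coefficients of finite total norm would, by sampling, give subspaces with error $O(N^{-1/2})$ for every $\mu$. Part (c) excludes this when $s<d/2$.

### 6.2 Non-asymptotic risk bound and minimax rate

**Theorem 6.3.** Let $J\in\mathcal F_0(B)$. For every $\mu$ and every $n\ge3$, Algorithm 1 satisfies
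$$\mathbb E\|\hat J-J\|_{L^2(\mu)}^2\le C(\log n)^3\,n^{-\frac{1+2r}{2+2r}},$$
where $C$ depends only on $(r,B,\sigma)$.

**Theorem 6.4.** Let the noise in (4.1) be $\mathcal N(0,\sigma^2)$ with $\sigma>0$. For every $\varepsilon>0$ and all $n\ge3$,
$$c\,n^{-\frac{d+2s}{2d+2s}}\ \le\ \inf_{\hat J}\ \sup_\mu\ \sup_{J\in\mathcal J}\ \mathbb E\|\hat J-J\|^2_{L^2(\mu)}\ \le\ C_\varepsilon\,n^{-\frac{d+2s}{2d+2s}+\varepsilon},$$
where $\mu$ ranges over distributions on $K_{\rm Dar}$. The lower bound holds even if the estimator knows $\mu$, the equation and $F$, and only $\nu$ is unknown.

Thus ignorance of the equation does not affect the exponent. For comparison, an approximation rate $N^{-s/d}$ leads by the usual bias–variance balance to the risk exponent $2s/(2s+d)$. For $d=3$ and $s=1/2$, our results raise the approximation exponent for observables from $1/6$ to $2/3$, and the risk exponent from $1/4$ to $4/7$.

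**Implications for whole fields.** Suppose that each example reveals $\nabla u_{a_i,F}(x)+\zeta_i(x)$ for all $x\in\Omega$. Assume that the noise is jointly measurable and satisfies the assumptions of (4.1) for each $x$ and each component. It may be arbitrarily correlated in $x$. Apply Algorithm 1 at each point and to each component. The bound of Theorem 6.3 is uniform in $x$, so integration over $\Omega$ gives the same rate for the whole gradient field in $L^2(\mu;L^2(\Omega))$.

## 7 Conclusion

Any positive Hölder regularity of the input makes Darcy and Navier–Stokes observables Barron, while for Darcy flow in dimension $d\ge2$ continuity alone does not. The resulting exponents hold for all input distributions and are optimal for Darcy flow. We have not removed the losses $N^\varepsilon$ and $n^\varepsilon$, and we have not quantified how the Barron norm depends on $d$, $s$ and the contrast. Discontinuous and unbounded coefficients also lie outside our results.

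## References

- Adcock, B., Dexter, N., and Moraga, S. (2024). Optimal deep learning of holomorphic operators between Banach spaces. *NeurIPS*.
- Allaire, G. (2002). *Shape Optimization by the Homogenization Method*. Springer.
- Amann, H. (1997). Operator-valued Fourier multipliers, vector-valued Besov spaces, and applications. *Math. Nachr.* 186.
- Arens, R. and Calderón, A. P. (1955). Analytic functions of several Banach algebra elements. *Ann. of Math.* 62.
- Bachmayr, M., Cohen, A., and Migliorati, G. (2017). Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients. *ESAIM: M2AN* 51.
- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31 (2015).
- Bally, V. and Kohatsu-Higa, A. (2015). A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.* 25.
- Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.
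- Cao, S., Guo, R., Huang, D. Z., and Liu, N. (2026). Operator Barron regularity for elliptic equations and application to neural operator approximation. arXiv:2610.37101.
- Cohen, A., DeVore, R., and Schwab, C. (2011). Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Anal. Appl.* 9.
- Giga, Y., Matsui, S., and Sawada, O. (2001). Global existence of two-dimensional Navier–Stokes flow with nondecaying initial velocity. *J. Math. Fluid Mech.* 3.
- Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.
- Heinrich, S. and Mathé, P. (1993). The Monte Carlo complexity of Fredholm integral equations. *Math. Comp.* 60.
- Herrmann, L., Schwab, C., and Zech, J. (2024). Neural and spectral operator surrogates: unified construction and expression rate bounds. *Adv. Comput. Math.* 50.
- Korolev, Y. (2022). Two-layer neural networks with values in a Banach space. *SIAM J. Math. Anal.* 54.
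- Kovachki, N. B., Lanthaler, S., and Mhaskar, H. (2024). Data complexity estimates for operator learning. arXiv:2405.15992.
- Kovachki, N. B., Lanthaler, S., and Stuart, A. M. (2024). Operator learning: algorithms and analysis. *Handbook of Numerical Analysis* 25.
- Lanthaler, S. and Nelsen, N. H. (2023). Error bounds for learning with vector-valued random features. *NeurIPS*.
- Lanthaler, S. and Stuart, A. M. (2023). The parametric complexity of operator learning. arXiv:2306.15924.
- Lemarié-Rieusset, P. G. (2002). *Recent Developments in the Navier–Stokes Problem*. Chapman & Hall/CRC.
- Li, Z., Kovachki, N., Azizzadenesheli, K., Liu, B., Bhattacharya, K., Stuart, A., and Anandkumar, A. (2021). Fourier neural operator for parametric partial differential equations. *ICLR*.
- Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
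- Lu, L., Jin, P., Pang, G., Zhang, Z., and Karniadakis, G. E. (2021). Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nat. Mach. Intell.* 3.
- Makovoz, Y. (1996). Random approximants and neural networks. *J. Approx. Theory* 85.
- Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4.
- Reinhardt, N., Wang, S., and Zech, J. (2024). Statistical learning theory for neural operators. arXiv:2412.17582.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wiener, N. (1932). Tauberian theorems. *Ann. of Math.* 33.
- Yang, J.-Q. and Shi, L. (2026). Variation spaces for encoder–decoder neural operators: approximation and generalization. arXiv:2606.01244.

## Appendix A: Construction of the Dictionary

**Proof of Lemma 3.1.** We treat each component separately, so assume $p=1$. Let $\mathcal N_j$ be a maximal $2^{-j}$-separated subset of $D$. By volume comparison, $|\mathcal N_j|\le C2^{jd}$, and any ball of radius $6\cdot2^{-j}$ contains at most $C$ points of $\mathcal N_j$.

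The functions $(2-2^j|\cdot-x|)_+$, $x\in\mathcal N_j$, have a sum between $1$ and $C$. Dividing by this sum gives a partition of unity $(\varphi_{j,x})$. Each $\varphi_{j,x}$ is $C2^j$-Lipschitz and vanishes outside the ball of radius $2^{1-j}$ about $x$.

The functions $\Pi_ja=\sum_xa(x)\varphi_{j,x}$ converge uniformly to $a$. For $j\ge1$,
$$\Pi_ja-\Pi_{j-1}a=\sum_{x\in\mathcal N_j,\ x'\in\mathcal N_{j-1}}\big(a(x)-a(x')\big)\varphi_{j,x}\varphi_{j-1,x'}.$$
Take $I_0=\mathcal N_0$, with $y_x(a)=a(x)/R$ and $\psi_x=R\varphi_{0,x}$. For $j\ge1$, let $I_j$ consist of the pairs $\lambda=(x,x')$ with $\varphi_{j,x}\varphi_{j-1,x'}\not\equiv0$, and set
$$y_\lambda(a)=\frac{a(x)-a(x')}{6R\,2^{-js}},\qquad\psi_\lambda=6R\,2^{-js}\varphi_{j,x}\varphi_{j-1,x'}.$$
Such pairs satisfy $|x-x'|\le6\cdot2^{-j}$. This gives the bound on $|I_j|$ and property 1.

At each point, at most $C$ of the $\psi_\lambda$ with $\lambda\in I_j$ are nonzero. Hence $\sum_{\lambda\in I_j}\theta_\lambda\psi_\lambda$ is bounded by $C2^{-js}$ and is $C2^{j(1-s)}$-Lipschitz. Property 2 follows from $\min\{1,2^jh\}\le(2^jh)^\alpha$. The telescoping series therefore converges in $C^\alpha$, which gives property 3. ∎

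**Proof of Lemma 3.2.** Since $1/r>1$ and $t/r>d$,
$$\sum_{m\in\mathbb M}w_0(m)^{-1/r}=\prod_{\lambda\in I}\Big(1+2^{-tj(\lambda)/r}\sum_{l\in\mathbb Z\setminus\{0\}}(1+|l|)^{-1/r}\Big)<\infty.$$
So the enumeration exists, and $k\,w_0(m^{(k)})^{-1/r}\le C$. That is, $w_0(m^{(k)})\ge ck^r$. Since $L_k\le\prod_\lambda(1+|m_\lambda^{(k)}|)$, we obtain $w_b(m^{(k)})\ge ck^rL_k^b$.

The multiples $0,1,\dots,k-1$ of a level-zero unit vector all have $w_0\le k$, so $w_0(m^{(k)})\le k$. Each nonzero entry contributes a factor of at least $2$ to $w_0$. Hence $m^{(k)}$ has at most $\log_2k$ nonzero entries. The remaining claims follow from property 1 of Lemma 3.1. ∎

## Appendix B: Proof of Barron Regularity

We first construct a Banach algebra of expansions. We then solve (5.1) in this algebra, and finally verify Assumption 5.1 for the two examples.

Function spaces are complexified where needed. Real operators and functionals extend complex-linearly, with their norms at most doubled. We fix $b$ and write $w=w_b$.

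### B.1 An algebra of expansions

For a complex Banach space $V$, let $\mathfrak B(V)$ be the space of families $\mathbf c=(c_m)_{m\in\mathbb M}$ in $V$ for which
$$\|\mathbf c\|=\sup\Big\{\Big\|\sum_m\theta_mw(m)c_m\Big\|_V:\ \theta\text{ finitely supported},\ |\theta_m|\le1\Big\} \tag{B.1}$$
is finite. We identify $v\in V$ with the family that equals $v$ at $m=0$ and vanishes elsewhere. This identification preserves the norm.

**Lemma B.1.** The space $\mathfrak B(V)$ is a Banach space with the following properties.

1. If $\mathcal L\subset V^*$ satisfies $\|v\|_V=\sup_{\ell\in\mathcal L}|\ell(v)|$ for all $v$, then $\|\mathbf c\|=\sup_{\ell\in\mathcal L}\sum_mw(m)|\ell(c_m)|$.
2. For every $y\in\mathbb R^I$, the series $\mathbf c[y]=\sum_mc_me^{\mathrm im\cdot y}$ converges unconditionally in $V$, and $\|\mathbf c[y]\|_V\le\|\mathbf c\|$.
3. A bounded operator $A:V\to V'$, applied to each coefficient, satisfies $\|A\mathbf c\|\le\|A\|\|\mathbf c\|$ and $(A\mathbf c)[y]=A(\mathbf c[y])$.
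4. If $V=\mathrm{Lip}(Z)$, the convolution $(\mathbf c*\mathbf c')_m(z)=\sum_{m'}c_{m'}(z)c'_{m-m'}(z)$ satisfies
$$\|\mathbf c*\mathbf c'\|\le2\|\mathbf c\|\|\mathbf c'\|,\qquad(\mathbf c*\mathbf c')[y]=\mathbf c[y]\,\mathbf c'[y].$$

**Proof.** A Cauchy sequence converges in each coefficient. Passing to the limit in each finite sum of (B.1) shows that it converges in norm, so the space is complete.

For property 1, exchange the suprema over $\ell$ and $\theta$, and choose the $\theta_m$ to align the phases.

For property 2, any finite part of the series whose indices satisfy $w(m)\ge W$ has norm at most $\|\mathbf c\|/W$. By Lemma 3.2, only finitely many indices have $w(m)<W$. This proves convergence, and $W=1$ gives the bound.

Property 3 follows from (B.1) and the norm convergence in property 2.

For property 4, apply property 1 to the point evaluations and difference quotients on $Z$. It shows that $\|\mathbf c\|$ is the Lipschitz norm of the map $z\mapsto\mathbf c(z)=(c_m(z))_m$, with values in the weighted space $\ell^1_w(\mathbb M)$. This space is a Banach algebra under convolution, because $w$ is submultiplicative. The norm bound now follows from
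$$\mathbf c(z)*\mathbf c'(z)-\mathbf c(z')*\mathbf c'(z')=\big(\mathbf c(z)-\mathbf c(z')\big)*\mathbf c'(z)+\mathbf c(z')*\big(\mathbf c'(z)-\mathbf c'(z')\big).$$
The product formula holds at each $z$ by absolute convergence. ∎

For vector-valued functions, $\mathfrak B(\mathrm{Lip}(Z)^q)=\mathfrak B(\mathrm{Lip}(Z))^q$ with the maximum norm.

### B.2 Solving the equation in the algebra

**Proposition B.2.** Under Assumption 5.1, there is $\mathbf c\in\mathfrak B(\mathcal Y)$ with $\mathcal G(a)=\mathbf c[y(a)]$ for all $a\in K$.

**Proof.** *Step 1: a uniform local contraction.* By the implicit function theorem, $\mathcal G$ is $C^\infty$ on $\mathcal O$. Hence so is
$$a\mapsto T_a=\big(\mathrm{Id}-D_v\Phi(a,\mathcal G(a))\big)^{-1}.$$
Since $K$ is compact in $C^\alpha$, it has an open neighborhood $\mathcal O'\subset\mathcal O$ on which $\|a\|_\alpha$, $\|\mathcal G(a)\|$ and $\|T_a\|$ are bounded.

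For $a\in\mathcal O'$, the function $v=\mathcal G(a)+h$ solves $v=\Phi(a+g,v)$ if and only if $h=\Psi_a(g,h)$, where
$$\Psi_a(g,h)=T_aS\big[P(Ea+Eg,\mathcal G(a)+h)-P(Ea,\mathcal G(a))-\partial_vP(Ea,\mathcal G(a))h\big].$$
The bracket is a polynomial in the components of $Eg$ and $h$. Its coefficients lie in $\mathrm{Lip}(Z)$, and they are bounded and smooth as functions of $a\in\mathcal O'$. Each monomial contains at least one factor from $Eg$ or at least two factors from $h$. Hence there is $C_1\ge1$ such that, whenever $\|g\|\le\eta\le1$ and $\|h\|,\|h'\|\le\rho\le1$,
$$\|\Psi_a(g,h)\|\le C_1(\eta+\rho^2),\qquad\|\Psi_a(g,h)-\Psi_a(g,h')\|\le C_1(\eta+\rho)\|h-h'\|. \tag{B.2}$$

Now replace products by convolutions, and apply $E$, $S$ and $T_a$ to each coefficient. This defines a map
$$\boldsymbol\Psi_a:\mathfrak B(C^\alpha)\times\mathfrak B(\mathcal Y)\to\mathfrak B(\mathcal Y).$$
By Lemma B.1 it also satisfies (B.2), after enlarging $C_1$, and
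$$\boldsymbol\Psi_a(\mathbf g,\mathbf h)[y]=\Psi_a(\mathbf g[y],\mathbf h[y]). \tag{B.3}$$
Fix $\rho=1/(4C_1)$. When the first argument has norm at most $\rho^2$, both $\Psi_a$ and $\boldsymbol\Psi_a$ are $\frac12$-contractions in the second argument on the closed ball of radius $\rho$. Both map this ball into the ball of radius $\rho/2$.

*Step 2: the fine scales are small in the algebra.* Choose a smooth, odd, $2\pi$-periodic function $\varpi(\tau)=\sum_{l\ne0}\varpi_le^{\mathrm il\tau}$ with $\varpi(\tau)=\tau$ on $[-1,1]$. Then $\sum_l|\varpi_l|(1+|l|)^{b+1}<\infty$.

For a level $j_0$ to be chosen, call $\lambda$ *coarse* if $j(\lambda)\le j_0$ and *fine* otherwise. Let $\mathfrak B'(V)\subset\mathfrak B(V)$ be the closed subspace of families supported on those $m$ whose coarse entries vanish. These subspaces contain $V$, and they are preserved by convolution and by operators applied to each coefficient.

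Define $\mathbf g$ by setting $g_m=\varpi_l\psi_\lambda$ if the only nonzero entry of $m$ is $m_\lambda=l$ with $\lambda$ fine, and $g_m=0$ otherwise. Property 2 of Lemma 3.1, together with (3.1) and (2.1), gives
$$\|\mathbf g\|_{\mathfrak B'(C^\alpha)}\le C\sum_{j>j_0}2^{tj}\,2^{-j(s-\alpha)}\le C2^{-\alpha j_0}. \tag{B.4}$$

Let $M$ be the number of coarse indices. For $z\in\mathbb R^M$ put $a^z=\sum_{\lambda\text{ coarse}}z_\lambda\psi_\lambda$. For $a\in K$, let $z(a)\in[-1,1]^M$ be its vector of coarse coordinates. Since $|y_\lambda(a)|\le1$,
$$\mathbf g[y(a)]=\sum_{\lambda\text{ fine}}y_\lambda(a)\psi_\lambda=a-a^{z(a)}. \tag{B.5}$$
In particular, $\|a-a^{z(a)}\|_\alpha\le C2^{-\alpha j_0}$ uniformly on $K$.

The set $\mathcal O'$ and the radius $\rho$ do not depend on $j_0$. By compactness of $K$ and continuity of $\mathcal G$, we may therefore fix $j_0$ so large that
$$\|\mathbf g\|\le\rho^2,\qquad a^{z(a)}\in\mathcal O',\qquad\|\mathcal G(a)-\mathcal G(a^{z(a)})\|\le\rho\qquad\text{for all }a\in K. \tag{B.6}$$

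*Step 3: solving for the fine scales.* The set $U=\{z\in(-2,2)^M:a^z\in\mathcal O'\}$ is open and contains the compact set $z(K)$. For $z\in U$, Step 1 gives a unique $\mathbf h(z)\in\mathfrak B'(\mathcal Y)$ of norm at most $\rho$ with
$$\mathbf h(z)=\boldsymbol\Psi_{a^z}(\mathbf g,\mathbf h(z)).$$
The right side is jointly smooth in $(z,\mathbf h)$, its derivative in $\mathbf h$ has norm at most $1/2$, and the fixed point is interior to the ball. The implicit function theorem shows that $z\mapsto\mathbf h(z)$ is $C^\infty$.

Let $a\in K$ and $z=z(a)$. By (B.3) and (B.5), the function $\mathbf h(z)[y(a)]$ is a fixed point of $\Psi_{a^z}(a-a^z,\cdot)$ in the $\rho$-ball of $\mathcal Y$. By (B.6), so is $\mathcal G(a)-\mathcal G(a^z)$. The two coincide by uniqueness. Thus the smooth map $\mathbf v(z)=\mathcal G(a^z)+\mathbf h(z)$, from $U$ to $\mathfrak B'(\mathcal Y)$, satisfies
$$\mathcal G(a)=\mathbf v(z(a))[y(a)]\qquad\text{for all }a\in K. \tag{B.7}$$

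*Step 4: expanding the coarse scales.* Choose $\chi\in C_c^\infty(U)$ equal to $1$ on $z(K)$. Then $\chi\mathbf v$ extends to a smooth $2\pi$-periodic function on $\mathbb R^M$ with values in $\mathfrak B'(\mathcal Y)$. Integration by parts shows that its Fourier coefficients $\mathbf v_l$, $l\in\mathbb Z^M$, decay in norm faster than any power of $|l|$.

Write $m=(l,m')$ for the coarse and fine parts of $m$, and set $c_{(l,m')}=(\mathbf v_l)_{(0,m')}$. The weight factorizes as $w(l,m')=w(l,0)\,w(0,m')$, and $w(l,0)$ grows polynomially in $l$. Hence
$$\|\mathbf c\|\le\sum_lw(l,0)\|\mathbf v_l\|<\infty.$$
Finally, for $a\in K$, (B.7) gives $\mathbf c[y(a)]=\sum_le^{\mathrm il\cdot z(a)}\mathbf v_l[y(a)]=\mathcal G(a)$. ∎

**Proof of Theorem 5.2.** For $\|\ell\|\le1$, Proposition B.2 gives $\ell(\mathcal G(a))=\sum_m\ell(c_m)e^{\mathrm im\cdot y(a)}$. Property 1 of Lemma B.1, applied to the whole dual unit ball, gives $\sum_mw_b(m)|\ell(c_m)|\le2\|\mathbf c\|$. Lemma 3.2 then yields the claim with $B=C\|\mathbf c\|$. ∎

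### B.3 The Darcy problem

**Proof of Corollary 5.3.** We first regard the pair $(a,F)\in K_{\rm Dar}\times\{\|F\|_s\le1\}$ as the input. Take $Z=D$ with the metric $|x-x'|^\alpha$, and let $E$ be the identity. Let $\mathcal O$ be the set of $C^\alpha$ pairs in which the symmetric field $a$ is uniformly positive definite.

Define $\Gamma H=\nabla u_{I,H}$. By (2.3), $\Gamma$ is bounded on $\mathcal Y=C^\alpha(D;\mathbb R^d)$. It is the $L^2$ projection onto gradients of $H^1_0$ functions. By (2.2), the field $v=\nabla u_{a,F}$ satisfies
$$v=\Gamma\big[F+(I-a)v\big],$$
which has the form (5.1).

The linearization is $A_av=v-\Gamma[(I-a)v]$. If $A_av=0$, then $v=\nabla\varphi$ for some $\varphi\in H^1_0$ with $\Gamma[a\nabla\varphi]=0$, and ellipticity gives $\varphi=0$. Given $h\in\mathcal Y$, let $\varphi=u_{a,(I-a)h}$. Then $v=h+\nabla\varphi$ belongs to $\mathcal Y$ by (2.3), and $A_av=h$. Thus $A_a$ is invertible. It depends continuously on $a$, so $\mathcal G(a,F)=A_a^{-1}\Gamma F$ is continuous. Assumption 5.1 holds.

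Each admissible $\nu$ defines a functional of norm at most one on $\mathcal Y$. The coordinates in Lemma 3.1 are constructed componentwise, so the weight factorizes over the coordinates of $a$ and of $F$. Proposition B.2 therefore gives
$$\int\nabla u_{a,F}\cdot d\nu=\sum_{m,m'}\gamma_{m,m'}\,e^{\mathrm im\cdot y(a)}e^{\mathrm im'\cdot y(F)},\qquad\sum_{m,m'}w_b(m)w_b(m')|\gamma_{m,m'}|\le C,$$
with $C$ independent of $\nu$. Fix $F$, sum over $m'$ using $w_b(m')\ge1$, and apply Lemma 3.2. ∎

### B.4 The Navier–Stokes equations

**Proof of Corollary 5.4.** We take the viscosity to be one, since other values only change constants. With $\mathbb P$ the Leray projection, the mild formulation is
$$v=Ea-\mathcal D[v\otimes v],\qquad(Ea)(\tau)=e^{\tau\Delta}a,\qquad\mathcal D[H](\tau)=\int_0^\tau e^{(\tau-\tau')\Delta}\,\mathbb P\operatorname{div}H(\tau')\,d\tau'. \tag{B.8}$$
Give $Z=[0,T]\times\mathbb T^d$ the metric $|\tau-\tau'|^{\alpha/2}+|x-x'|^\alpha$. The heat semigroup does not increase $\|\cdot\|_\alpha$, and $\|e^{\tau\Delta}a-a\|_\infty\le C\tau^{\alpha/2}\|a\|_\alpha$. So $E:C^\alpha\to\mathcal Y$ is bounded.

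The kernel $\mathcal K_\tau$ of $e^{\tau\Delta}\mathbb P\operatorname{div}$ on $\mathbb R^d$ satisfies the Oseen bounds (Lemarié-Rieusset, 2002, Chapter 11)
$$\|\mathcal K_\tau\|_{L^1}\le C\tau^{-1/2},\qquad\|\nabla\mathcal K_\tau\|_{L^1}\le C\tau^{-1},\qquad\|\partial_\tau\mathcal K_\tau\|_{L^1}\le C\tau^{-3/2}.$$
Let $\|H\|_\infty\le1$. Then $|\mathcal D[H]|\le C$. A spatial increment of length $h$ is at most
$$C\int_0^T\min\{\tau^{-1/2},h\tau^{-1}\}\,d\tau\le Ch^\alpha.$$
A time increment of length $h$ is at most
$$Ch^{1/2}+C\int_0^T\min\{\tau^{-1/2},h\tau^{-3/2}\}\,d\tau\le Ch^{1/2}.$$
Hence $\mathcal D$ is bounded from continuous fields to $\mathcal Y$. It follows that (B.8) has the form (5.1), and that every continuous solution with $a\in C^\alpha$ lies in $\mathcal Y$.

For continuous $v,v'$, consider the operator $Qh=\mathcal D[v\otimes h+h\otimes v']$. In the norm $\sup_\tau e^{-\kappa\tau}\|h(\tau)\|_\infty$, its operator norm is $O(\kappa^{-1/2})$. Taking $\kappa$ large shows that $\mathrm{Id}+Q$ is invertible on continuous fields. Since $Q$ maps continuous fields into $\mathcal Y$, it is also invertible on $\mathcal Y$.

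With $v'=v$, this is invertibility of the linearization. If $v$ and $v'$ are two solutions with the same input, then $(\mathrm{Id}+Q)(v-v')=0$, which gives uniqueness.

Let $\mathcal O$ be the set of all $a\in C^\alpha$, divergence-free or not, for which (B.8) has a solution in $\mathcal Y$. By the implicit function theorem and uniqueness, $\mathcal O$ is open and the solution map is continuous. By hypothesis $K\subset\mathcal O$, so Theorem 5.2 applies. For $d=2$ the hypothesis holds because every bounded, uniformly continuous, divergence-free initial velocity has a global mild solution (Giga et al., 2001). ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 Approximation error bound

**Proof of Theorem 6.1.** It suffices to construct a network with $CN$ neurons and then rescale $N$. For bounded $N$ the zero network suffices, since $|J|\le B$.

Write $J=\operatorname{Re}\sum_kc_ke^{\mathrm i\xi_k}$. Set $\beta_k=|c_k|L_k^3$ and $\pi_k=k^r\beta_k/B$, so that $\sum_k\pi_k\le1$. Fix $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and let $g_k(x)=\operatorname{Re}(c_ke^{\mathrm ix})\chi(x/L_k)$. For $a\in K$, Taylor's formula gives
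$$\operatorname{Re}\big(c_ke^{\mathrm i\xi_k(a)}\big)=\int_{-2L_k}^{2L_k}g_k''(\tau)\,(\xi_k(a)-\tau)_+\,d\tau. \tag{C.1}$$
The integrand is bounded by $C|c_k|L_k$ and is $C|c_k|L_k$-Lipschitz in $\tau$. We split the sum over $k$ into three ranges and make all random choices independently.

*Range $k\le N$.* Divide the interval in (C.1) into $N_k=\lceil\max\{N\pi_k,(N/k)^r\}\rceil$ equal parts, and sample one point uniformly in each. The resulting Riemann sum is an unbiased estimate of (C.1) with $N_k$ neurons. Since $N_k^3\ge N\pi_k(N/k)^{2r}$, its variance is at most
$$C\beta_k^2N_k^{-3}\le CB^2\pi_kN^{-1-2r}.$$
The total variance is at most $CB^2N^{-1-2r}$. The number of neurons is at most $2N+N/(1-r)$.

*Range $N<k\le N^{1+1/(2r)}$.* The sum $\Sigma$ of the $\beta_k$ over this range is at most $BN^{-r}$. Draw $k$ with probability $\beta_k/\Sigma$, and draw $\tau$ uniformly in $[-2L_k,2L_k]$. The neuron
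$$(\Sigma/\beta_k)\,4L_k\,g_k''(\tau)(\xi_k(a)-\tau)_+$$
is an unbiased estimate of this part of $J(a)$, and it is bounded by $C\Sigma$. The average of $N$ copies has variance at most $CB^2N^{-1-2r}$.

*Range $k>N^{1+1/(2r)}$.* These terms sum to at most $BN^{-1/2-r}$ in absolute value, and we discard them.

The random network thus satisfies $\mathbb E|J(a)-J_N(a)|^2\le CB^2N^{-1-2r}$ for every $a\in K$. Integrating against $\mu$ shows that some realization has the required error. By Lemma 3.2, each neuron reads at most $C\log N$ points. ∎

### C.2 Statistical error bound

Write $\langle f,g\rangle_n=\frac1n\sum_if(a_i)g(a_i)$, with norm $\|\cdot\|_n$. We use the same notation for vectors in $\mathbb R^n$.

**Lemma C.1.** Fix $a_1,\dots,a_n\in K$, and let $\epsilon_1,\dots,\epsilon_n$ be independent and $\sigma$-sub-Gaussian. For every integer $N\ge2$,
$$\mathbb E\sup_{f\in\mathcal F_0(B)}\big(\langle\epsilon,f\rangle_n-\|f\|_n^2\big)\le\frac{\sigma^2N}{2n}+C_r\,\sigma BN^{-r}\sqrt{\frac{\log N}{n}}.$$

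**Proof.** Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the sample vectors of $\cos\xi_k$ and $\sin\xi_k$, $k\le N$. This span has dimension at most $2N$. We have
$$\langle\Pi\epsilon,f\rangle_n-\|f\|_n^2\le\tfrac14\|\Pi\epsilon\|_n^2,$$
and the right side has mean at most $\sigma^2N/(2n)$.

The terms of $f$ with $k\le N$ are orthogonal to $\epsilon-\Pi\epsilon$. Hence
$$\langle\epsilon-\Pi\epsilon,f\rangle_n\le B\sup_{k>N}k^{-r}(|X_k|+|X_k'|),$$
where $X_k=\langle\epsilon,(\mathrm{Id}-\Pi)\cos\xi_k\rangle_n$ and $X_k'$ is defined in the same way with the sine. These variables are $\sigma/\sqrt n$-sub-Gaussian. On the block $2^lN<k\le2^{l+1}N$, the sub-Gaussian maximal inequality bounds the expected supremum by $C\sigma(2^lN)^{-r}\sqrt{\log(2^{l+1}N)/n}$. Summing over $l\ge0$ proves the lemma. ∎

**Proof of Theorem 6.3.** Put $A=\log n$. If $A<B$, then $n<e^B$ and $|\hat J-J|\le2B$, so the claim holds with a large constant. Assume $A\ge B$. Then $\Delta=\hat J-J$ belongs to $\mathcal F:=\mathcal F_0(2A)$, whose members are bounded by $2A$.

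*Empirical error.* The truncation $J^\circ$ of $J$ to $k\le k_n$ is feasible in Algorithm 1, and $|J^\circ-J|\le B/n$. Comparing objective values gives
$$\|\Delta\|_n^2\le\big(4\langle\zeta,\Delta\rangle_n-\|\Delta\|_n^2\big)+2\|J^\circ-J\|_n^2-4\langle\zeta,J^\circ-J\rangle_n.$$
The last term has mean zero, so
$$\mathbb E\|\Delta\|_n^2\le\mathbb E\sup_{f\in\mathcal F}\big(\langle4\zeta,f\rangle_n-\|f\|_n^2\big)+2B^2/n^2. \tag{C.2}$$

*Population error.* Let $\|\cdot\|_{n'}$ be the empirical norm of an independent copy of the inputs, and let $\epsilon_i$ be independent random signs. We have
$$\|f\|_{n'}^2-2\|f\|_n^2=\tfrac32\big(\|f\|_{n'}^2-\|f\|_n^2\big)-\tfrac12\big(\|f\|_{n'}^2+\|f\|_n^2\big).$$
The second bracket is unchanged when an input is swapped with its copy. Jensen's inequality and random swaps therefore give the first inequality in
$$\mathbb E\sup_{\mathcal F}\big(\|f\|^2_{L^2(\mu)}-2\|f\|_n^2\big)\le\mathbb E\sup_{\mathcal F}\big(3\langle\epsilon,f^2\rangle_n-\|f\|_n^2\big)\le\mathbb E\sup_{\mathcal F}\big(\langle12A\epsilon,f\rangle_n-\|f\|_n^2\big). \tag{C.3}$$
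The second uses the contraction principle with an offset (Meir and Zhang, 2003, Lemma 5). It states that, for any function $H$ and any $L$-Lipschitz $\phi$,
$$\mathbb E\sup_f\Big(H(f)+\sum_i\epsilon_i\phi(f(a_i))\Big)\le\mathbb E\sup_f\Big(H(f)+L\sum_i\epsilon_if(a_i)\Big).$$
We applied it to $\phi(x)=x^2$, which is $4A$-Lipschitz on $[-2A,2A]$.

*Combining the bounds.* The risk is at most twice (C.2) plus (C.3). Apply Lemma C.1 to both, conditionally on the inputs, with $N=\lceil n^{1/(2+2r)}\rceil$. This gives
$$\mathbb E\|\Delta\|^2_{L^2(\mu)}\le C(\sigma+A)^2\sqrt{\log n}\;n^{-\frac{1+2r}{2+2r}}.\qquad∎$$

## Appendix D: Proofs of the Lower Bounds

### D.1 A family of perturbed media

Fix a closed cube $Q\subset\Omega$ of volume at most $1/d$. Choose $u_0\in C_c^\infty(\Omega)$ with $u_0=c_0x_1$ on $Q$, where $c_0>0$, scaled so that $F=\nabla u_0$ satisfies $\|F\|_s\le1$.

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $|\nabla\chi|\le1$. Divide $Q$ into $M=l^d$ cubes $x^{(i)}+[0,h]^d$, and set $\chi_i(x)=h\chi((x-x^{(i)})/h)$. For $\eta\in\{\pm1\}^M$ define
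$$a_\eta=\Big(1-\delta\sum_i\eta_i\,\partial_1\chi_i\Big)I,\qquad\delta=c_1h^s.$$
The supports of the $\chi_i$ are disjoint, so $\|a_\eta-I\|_\gamma\le Cc_1h^{s-\gamma}$ for $0<\gamma\le s$. For a small fixed $c_1>0$, all the $a_\eta$ lie in $K_{\rm Dar}$. Let $\mu$ be the law of $a_\eta$ for uniform $\eta$, and write $u_\eta=u_{a_\eta,F}$.

**Lemma D.1.** Let $\kappa=c_0\delta h^d\|\partial_1\chi\|_{L^2}^2$, so that $\kappa\asymp M^{-1-s/d}$. There is $l_0$ such that, for all $l\ge l_0$, all $i$ and all $\eta$,
$$\phi_i(\eta):=\int\nabla\chi_i\cdot\nabla u_\eta=\kappa\eta_i+R_i(\eta),\qquad|R_i(\eta)|\le\kappa/4.$$

**Proof.** The difference $u_\eta-u_0$ solves (2.2) with coefficient $a_\eta$ and right-hand field $(I-a_\eta)F$. By (2.3) with $\gamma=s/2$, we have $\|\nabla u_\eta-F\|_\infty\le Ch^{s/2}$.

Now test the equation for $u_\eta$ with $\chi_i$. Since $F=c_0e_1$ on $Q$, the right side vanishes. Therefore
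$$\phi_i(\eta)=\delta\eta_i\int\partial_1\chi_i\;\nabla\chi_i\cdot\nabla u_\eta=\kappa\eta_i+O(\delta h^d\,h^{s/2}).$$
The remainder is at most $\kappa/4$ once $h$ is small. ∎

For $\theta\in\{\pm1\}^M$, the measure $\nu_\theta=\sum_i\theta_i\nabla\chi_i\,dx$ is admissible. Thus $J_\theta=\sum_i\theta_i\phi_i$ is the restriction of a member of $\mathcal J$ to the support of $\mu$. Put $\bar J_\theta=\kappa\sum_i\theta_i\eta_i$. For uniform $\theta$,
$$\mathbb E_\theta\|J_\theta-\bar J_\theta\|^2_{L^2(\mu)}=\sum_i\|R_i\|^2_{L^2(\mu)}\le M\kappa^2/16. \tag{D.1}$$

### D.2 Lower bounds for approximation

**Proof of Theorem 6.2.** Take the least $l\ge l_0$ with $M\ge2N$, so that $M\asymp N$. The values of $a_\eta$ at $N$ points depend on at most $N$ of the signs $\eta_i$.

(a) By (D.1), some $\theta$ satisfies $\|J_\theta-\bar J_\theta\|_{L^2(\mu)}\le\kappa\sqrt M/4$. Take $J=J_\theta$. Any function $f$ of at most $N$ signs is orthogonal to the remaining signs, so $\|f-\bar J_\theta\|_{L^2(\mu)}\ge\kappa\sqrt{M/2}$. Hence
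$$\|f-J\|_{L^2(\mu)}\ge c\kappa\sqrt M\asymp N^{-1/2-s/d}.$$

(b) Take $J'=J_{(1,\dots,1)}$. Fix the signs on which $f$ depends. Set all the other signs first to $+1$ and then to $-1$. The value of $f$ is unchanged. The value of $J'$ changes by at least $2\kappa(M-N)-\kappa M/2\ge\kappa M/2\asymp N^{-s/d}$.

(c) The fields $\nabla\chi_i$ are orthogonal in $L^2$, with common norm $\asymp M^{-1/2}$. Project onto their span, and identify it with $\mathbb R^M$ using the normalized fields. The image of $\nabla u_\eta$ is $(\kappa\eta_i+R_i)_i/\|\nabla\chi_1\|_{L^2}$. The mean squared distance from $\eta$ to any subspace of dimension at most $N$ is at least $M-N\ge M/2$. So the root-mean-square distance from $\nabla u_\eta$ to $W$ is at least
$$c\sqrt M\,\kappa\big(\sqrt{M/2}-\sqrt M/4\big)\asymp N^{-s/d}.\qquad∎$$

### D.3 The minimax rate

**Proof of Theorem 6.4.** The upper bound follows from Corollary 5.3 and Theorem 6.3, with $r$ close to $s/d$.

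For the lower bound, take the least $l\ge l_0$ with $\kappa\le\sigma/(4\sqrt n)$. Then $\kappa\asymp n^{-1/2}$ and $M\asymp n^{d/(2d+2s)}$. Draw $\theta$ uniformly and let the target be $J_\theta$.

Flipping $\theta_i$ changes the regression function by $2\phi_i$ up to sign, and $|\phi_i|\le2\kappa$. The Kullback–Leibler divergence between the two laws of the data is thus at most $8n\kappa^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence every guess of $\theta_i$ is wrong with probability at least $1/4$.

Given an estimator $\hat J$, let $\hat\theta_i=\langle\hat J,\eta_i\rangle_{L^2(\mu)}/\kappa$. If the sign of $\hat\theta_i$ is wrong, then $|\hat\theta_i-\theta_i|\ge1$. Bessel's inequality gives
$$\mathbb E\|\hat J-\bar J_\theta\|^2_{L^2(\mu)}\ge\kappa^2\sum_i\mathbb E(\hat\theta_i-\theta_i)^2\ge M\kappa^2/4.$$
Combining this with (D.1) and $\|f+g\|^2\ge\frac12\|f\|^2-\|g\|^2$, we obtain
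$$\mathbb E\|\hat J-J_\theta\|^2_{L^2(\mu)}\ge\frac{M\kappa^2}{16}\asymp n^{-\frac{d+2s}{2d+2s}}.\qquad∎$$

### D.4 Continuous coefficients

We use the lamination formula (Allaire, 2002, Section 1.3). Let $A$ be a bounded periodic function on $\mathbb R$ that is bounded below by a positive constant. Let $k\in\mathbb R^d\setminus\{0\}$ and $\omega=k/|k|$. As $T\to\infty$, the solutions of (2.2) with coefficient $A(Tk\cdot x)I$ converge weakly in $H^1_0$ to the solution with a constant matrix coefficient. This matrix acts as the harmonic mean of $A$ along $\omega$, and as the arithmetic mean of $A$ on $\omega^\perp$.

**Proof of Theorem 5.5.** Let $a_{T,k}(x)=1+\gamma\cos(Tk\cdot x)$. The homogenized matrix is
$$A_\omega=I-\beta\,\omega\omega^\top,\qquad\beta=1-\sqrt{1-\gamma^2}\in(0,1).$$

*Step 1: an observable that detects orientation.* Choose $\varphi\in C_c^\infty(\Omega)$ with
$$\int|\nabla\varphi|^2=1,\qquad(1-\beta)\int(\partial_1\varphi)^2>\int(\partial_2\varphi)^2.$$
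A bump function multiplied by a rapid oscillation in $x_1$, then normalized, has these properties. Let $F=\nabla\varphi$ and $J(a)=\int F\cdot\nabla u_{a,F}$. A positive multiple of $J$ belongs to $\mathcal J$.

We have $J(a)=\max_{u\in H^1_0}\int(2F\cdot\nabla u-a\nabla u\cdot\nabla u)$. Testing with $u=\varphi$ gives a lower bound, and maximizing the integrand pointwise gives an upper bound:
$$1+\beta\int(\omega\cdot\nabla\varphi)^2\ \le\ J(A_\omega)\ \le\ 1+\frac\beta{1-\beta}\int(\omega\cdot\nabla\varphi)^2.$$
For $l=1,2$, let $\mathbb E_l$ denote expectation over $k$ drawn uniformly from a small ball about $e_l$. If the balls are small enough, these bounds give $\mathbb E_1J(A_\omega)>\mathbb E_2J(A_\omega)$. By the lamination formula and bounded convergence,
$$\lim_{T\to\infty}\big(\mathbb E_1J(a_{T,k})-\mathbb E_2J(a_{T,k})\big)>0. \tag{D.2}$$

*Step 2: ridge functions do not detect orientation.* A functional $\xi\in C(D)^*$ is a finite signed measure. For each integer $q\ge1$,
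$$\mathbb E_l\Big(\int\cos(Tk\cdot x)\,\xi(dx)\Big)^q=2^{-q}\sum_{\epsilon\in\{\pm1\}^q}\int\mathbb E_l\,e^{\mathrm iTk\cdot(\epsilon_1x_1+\dots+\epsilon_qx_q)}\,\xi(dx_1)\cdots\xi(dx_q).$$
By the Riemann–Lebesgue lemma, $\mathbb E_le^{\mathrm iTk\cdot x}\to\mathbf 1\{x=0\}$ for every $x\in\mathbb R^d$. By bounded convergence, each moment has a limit that does not depend on $l$. Since $|\xi(a_{T,k})|\le2\|\xi\|$, we may expand the exponential and conclude that
$$\mathbb E_1e^{\mathrm i\xi(a_{T,k})}-\mathbb E_2e^{\mathrm i\xi(a_{T,k})}\to0.$$

If $J$ were Barron of order $0$, then Fubini's theorem and dominated convergence with respect to $|\pi|$ would make the limit in (D.2) equal to zero. This is a contradiction. ∎
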